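\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\O{\Omega}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill\triangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\begin{center}
{\bf SMALLEST ENCLOSING AND INTERSECTING BALLS\\ IN REFLEXIVE SPACES:\\ CONVERSES TO THE EXISTENCE THEOREMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} The known existence theorems for smallest enclosing and smallest intersecting balls in a reflexive Banach space assume weak closedness. We study how far this assumption can be relaxed, taking as balls the homothets of an arbitrary bounded convex body. We prove that a separable closed constraint set admits a smallest enclosing ball for every compact target if and only if it is weakly sequentially closed. For uniformly convex norms it is enough to test convergent sequences, whereas finite sets are not enough even in $\ell_2$. Without separability, compact targets no longer suffice, but the equivalence holds for bounded targets when the Minkowski function of the body is uniformly G\^ateaux differentiable. For the intersecting problem we obtain a converse in every reflexive space and for every body, using a single bounded convex test set.

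\medskip
\noindent{\bf Key words.} smallest enclosing ball, smallest intersecting ball, restricted Chebyshev center, weakly sequentially closed set}

\section{Introduction and Problem Formulation}

Consider a real Banach space $X\neq\{0\}$ and a closed bounded convex set $F\subset X$ with $0\in\inte F$. The sets $x+tF$, $t\ge0$, play the role of balls with center $x$ and radius $t$. No symmetry of $F$ is assumed.

The data of our two problems are a nonempty closed \emph{constraint set} $\O$ and nonempty closed \emph{target sets} $\O_1,\ldots,\O_n$. In the \emph{smallest enclosing ball problem} the targets are bounded, and one looks for a ball of least radius, centered in $\O$, that contains them. In the \emph{smallest intersecting ball problem} the ball only has to meet each target. Both problems descend from a question of Sylvester \cite{syl}, and we use the formulation of Mordukhovich, Nam and Villalobos \cite{mnv}.

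Write $\rho(y)=\inf\{t\ge0: y\in tF\}$ for the Minkowski function of $F$. For a nonempty bounded set $Q$ put
\begin{equation}\label{radius}
C_F(x;Q)=\sup_{q\in Q}\rho(q-x),\qquad r(Q)=\inf_{x\in\O}C_F(x;Q).
\end{equation}
Then $Q\subset x+tF$ exactly when $C_F(x;Q)\le t$. We say that $Q$ \emph{has a center in} $\O$ if the infimum in (\ref{radius}) is attained. The enclosing problem is thus solvable if and only if the union of the targets has a center in $\O$. When $\rho$ is a norm, such points are called restricted Chebyshev centers.

Suppose that $X$ is reflexive. By \cite[Theorem 2.4]{mnv}, the enclosing problem is solvable if $\O$ is weakly closed. By \cite[Theorem 3.1]{mnv}, the intersecting problem is solvable if all the data are weakly closed and one of them is bounded. Nam and Hoang \cite{nh} extended these sufficient conditions to mixed problems.

The role of reflexivity is well understood. By James's theorem \cite{james}, every nonreflexive space contains a closed hyperplane in which some singleton has no center. Konyagin \cite{kon} and Vesel\'y \cite{ves} showed that, after renorming such a space, even the unconstrained problem for three points can be unsolvable. For other existence and nonexistence results with linear or convex constraints, see \cite{ams,rao,thomas}.

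We have found no corresponding result on the role of weak closedness, which is an issue only for nonconvex sets. A converse would be easy if arbitrary continuous convex objectives were allowed. Indeed, if $w_k\in\O$ converge weakly to a point outside $\O$, then $\sum_n2^{-n}d(\cdot\,;\co\{w_k:k\ge n\})$ has no minimum on $\O$. The objectives in (\ref{radius}) are much more rigid, and the first examples suggest that no converse holds for them. Every finite subset of $\ell_2$ has a center in the unit sphere. Moreover, Bardamov and Skvortsov \cite{bs} recently constructed a subset of $\ell_2$ that is not weakly sequentially closed and in which every singleton has exactly one center.

Our goal is to show that converses nevertheless hold in reflexive spaces. In Section 2 we start from an arbitrary $F$ and an arbitrary separable closed set $\O$ that is not weakly sequentially closed, and we construct a countable compact target with no center in $\O$. When $\rho$ is uniformly G\^ateaux differentiable, we construct a bounded target with no center without assuming that $\O$ is separable. Examples show that neither separability nor reflexivity can be omitted from the result on compact targets, and that finite targets do not suffice. In Section 3 we deduce a converse for the intersecting problem, which needs neither separability nor smoothness.

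\section{The Smallest Enclosing Ball Problem}

The main result of this section is Theorem \ref{main}. Its proof has two parts. Proposition \ref{uncovered} produces a set that lies in no ball of a certain radius centered in $\O$, although each of its finite subsets almost does. Proposition \ref{construction} turns such a set into a target with no center. We end the section with examples on the sharpness of the theorem.

The following assumptions are in force in this section, except in Example \ref{nonreflexive}:

\emph{$X$ is a reflexive Banach space with closed unit ball $\B$; $F$ is closed, bounded and convex with $0\in\inte F$; and $\O\subset X$ is nonempty and closed.}

\medskip
Fix $\ell\ge1$ such that $\|y\|/\ell\le\rho(y)\le\ell\|y\|$ for all $y$. The function $\rho$ is sublinear, $\ell$-Lipschitz and weakly lower semicontinuous. We use three classical properties of reflexive spaces; see \cite{fhhmz,phelps}.
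\begin{itemize}
\item[(R1)] Each point in the weak closure of a bounded set is the weak limit of a sequence from that set.
\item[(R2)] Each continuous convex function is Fr\'echet differentiable on a dense set.
\item[(R3)] Each nonempty closed bounded convex set $K$ has a strongly exposed point. That is, there are $y\in K$ and $g\in X^*$ such that every sequence maximizing $g$ over $K$ converges in norm to $y$.
\end{itemize}

We say that $F$ has the \emph{Kadec--Klee property} if every sequence in $F$ that converges weakly to a point of $\bd F$ converges in norm. Unit balls of uniformly convex norms have this property. We call $\rho$ \emph{uniformly G\^ateaux differentiable} if it has a G\^ateaux derivative $\rho'(y)$ at each $y\ne0$ and, for each fixed $d\in X$,
\begin{equation}\label{ug}
\frac{\rho(y+td)-\rho(y)}{t}\to\rho'(y)(d)\quad\mbox{as }t\to0
\end{equation}
uniformly over $\rho(y)=1$. By homogeneity, the convergence is then uniform over $\rho(y)\ge1/2$. Uniformly smooth norms, such as those of Hilbert spaces and of $L_p$ for $1<p<\infty$, are examples.

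Given $R>0$, call a set $S\subset X$ \emph{$R$-admissible} if $r(A)\le R$ for every nonempty finite set $A\subset S$.

\begin{Lemma}\label{admissible}
Let $S$ be $R$-admissible. Then:\\[1ex]
{\bf (i)} The closed convex hull of $S$ is $R$-admissible.\\[1ex]
{\bf (ii)} The set of points $p$ for which $S\cup\{p\}$ is $R$-admissible is closed.\\[1ex]
{\bf (iii)} $S$ lies in a maximal $R$-admissible set, and every such set is closed, bounded and convex.
\end{Lemma}
{\bf Proof: } The function $r$ is monotone, does not change on passing to convex hulls, and is $\ell$-Lipschitz for the Hausdorff distance. This gives (i) and (ii). The union of a chain of $R$-admissible sets is $R$-admissible, so Zorn's lemma provides a maximal one containing $S$. A maximal set is closed and convex by (i). It is bounded because $r(\{p,q\})\le R$ implies $\|p-q\|\le2\ell R$. $\h$

\begin{Lemma}\label{pin}
There are $y_+,y_-\in F$ such that
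\begin{equation}\label{pin1}
\limsup_{k\to\infty}C_F(x_k;\{y_+,y_-\})\le1\quad\Longrightarrow\quad\|x_k\|\to0
\end{equation}
for every sequence $(x_k)$ in $X$. Moreover, there is $\theta\in(0,1)$ such that, for every $x\in X$,
\begin{equation}\label{pin2}
C_F(x;\{\theta y_+,\theta y_-\})\le1/\theta\quad\Longrightarrow\quad\rho(-x)\le1/2.
\end{equation}
\end{Lemma}
{\bf Proof: } By (R3), some $g\in X^*$ strongly exposes a point $y_+$ of $F$. Let $y_-$ minimize $g$ over the weakly compact set $F$. For a sequence satisfying the hypothesis of (\ref{pin1}), put $\lambda_k=\max\{1,C_F(x_k;\{y_+,y_-\})\}$. Then $\lambda_k\to1$ and $(y_\pm-x_k)/\lambda_k\in F$. The choice of $y_-$ gives $g(x_k)\le(1-\lambda_k)g(y_-)$, and the right side tends to $0$. Hence $(y_+-x_k)/\lambda_k$ is a maximizing sequence for $g$ over $F$. It converges to $y_+$, and so $x_k\to0$.

If (\ref{pin2}) failed for a sequence $\theta_k\to1$, the corresponding points $x_k$ would contradict (\ref{pin1}). $\h$

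\medskip
We fix $y_\pm$ and $\theta$ from now on. The next proof uses pointwise limits of distance functions, which are the \emph{types} of Krivine and Maurey \cite{km}. The statement is related to the description of the weak topology by means of balls in \cite{cl,gk}. Here, however, only balls of one radius are available at a time.

\begin{Proposition}\label{uncovered}
Suppose that $0\notin\O$ and that $\O$ contains a weakly null sequence $(w_k)$. Then there are $R>0$ and an $R$-admissible set $S\supset\theta RF$ such that $S\not\subset x+RF$ for every $x\in\O$.
\end{Proposition}
{\bf Proof: } Put $\varphi_x(q)=\rho(q-x)$, and let $\mathcal T$ be the closure of $\{\varphi_x:x\in\O\}$ in $\R^X$ for the topology of pointwise convergence. Pointwise bounded subsets of $\mathcal T$ are relatively compact. Every $\tau\in\mathcal T$ is nonnegative and satisfies
\begin{equation}\label{lip}
\tau(q+y)\le\tau(q)+\rho(y)\quad\mbox{for all }q,y\in X.
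\end{equation}
By the definition of $\mathcal T$, each level set $\{\tau\le R\}$ is $R$-admissible.

Let $\tau_0$ be a cluster point of $(\varphi_{w_k})$. A chain in $\mathcal T$, directed downward, converges to its pointwise infimum. Zorn's lemma therefore gives a minimal element $\tau$ of $\mathcal T$ with $\tau\le\tau_0$. Put $\alpha=\tau(0)$, and note that $\alpha\ge d(0;\O)/\ell>0$. For all large integers $n$, inequality (\ref{lip}) gives
\[
S_n:=\{\tau\le n\}\supset(n-\alpha)F\supset\theta nF.
\]
Suppose that the conclusion fails. Then for all large $n$ there is $x_n\in\O$ with $S_n\subset x_n+nF$. We claim that
\begin{equation}\label{dom}
\rho(q-x_n)\le\tau(q)\quad\mbox{whenever }\tau(q)\le n.
\end{equation}
We may assume $q\ne x_n$. Put $y=(n-\tau(q))(q-x_n)/\rho(q-x_n)$. Then $q+y\in S_n$ by (\ref{lip}), so
\[
n\ge\rho(q+y-x_n)=\rho(q-x_n)+n-\tau(q),
\]
which proves (\ref{dom}). Taking $q=0$ gives $\|x_n\|\le\ell\alpha$. Every cluster point of $(\varphi_{x_n})$ belongs to $\mathcal T$ and lies below $\tau$, so it equals $\tau$. Thus $\varphi_{x_n}\to\tau$ pointwise.

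We next show that $(x_n)$ is weakly null. If $u$ is the weak limit of a subsequence, then
\begin{equation}\label{bary}
\rho(q-u)\le\tau(q)\le\limsup_{k\to\infty}\rho(q-w_k)\quad\mbox{for all }q\in X.
\end{equation}
Let $\rho$ be Fr\'echet differentiable at $y$, with derivative $f$. As $s\to\infty$, we have $\rho(sy-w)=s\rho(y)-f(w)+o(1)$ uniformly for $w$ in bounded sets. Taking $q=sy$ in (\ref{bary}) and using $f(w_k)\to0$, we get $f(u)\ge0$. Hence $\rho(y+u)\ge\rho(y)+f(u)\ge\rho(y)$. By (R2) we can let $y\to-u$. This gives $\rho(-u)\le0$, so $u=0$.

Finally, we find a subsequence of $(x_n)$ whose convex hull stays away from $0$. For $\|v\|\le\ell\alpha$ and $0\le\lambda\le1$, put $\psi_n(v,\lambda)=\rho(v-\lambda x_n)$. These functions converge pointwise to the function $\psi$ given by $\psi(v,0)=\rho(v)$ and $\psi(v,\lambda)=\lambda\tau(v/\lambda)$ for $\lambda>0$. They have a common Lipschitz constant, so the convergence is uniform on compact sets. On their whole domain,
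\begin{equation}\label{onesided}
\psi_n\le\psi+\eta_n,\quad\mbox{where }\eta_n=\frac{2\ell^4\alpha^2}{n-\alpha}.
\end{equation}
Indeed, $\psi_n(v,0)=\psi(v,0)$, and (\ref{dom}) gives $\psi_n(v,\lambda)\le\psi(v,\lambda)$ when $\lambda>0$ and $\tau(v/\lambda)\le n$. In the remaining case $n<\tau(v/\lambda)\le\alpha+\ell^2\alpha/\lambda$, so $\lambda<\ell^2\alpha/(n-\alpha)$. Both $\psi_n(v,\lambda)$ and $\psi(v,\lambda)$ are within $\lambda\ell^2\alpha$ of $\rho(v)$, and (\ref{onesided}) follows.

Choose $n_1<n_2<\cdots$ inductively so that $\rho(-x_{n_1})\ge3\alpha/4$, $\eta_{n_k}\le2^{-k-2}\alpha$, and
\[
\psi_{n_{k+1}}\ge\psi-2^{-k-2}\alpha\quad\mbox{on }L_k\times[0,1],\quad\mbox{where }L_k=-\co\{0,x_{n_1},\ldots,x_{n_k}\}.
\]
Together with (\ref{onesided}), this gives
\[
\rho(v-\lambda x_{n_{k+1}})\ge\rho(v-\lambda x_{n_k})-2^{-k-1}\alpha\quad\mbox{for }v\in L_k,\ \lambda\in[0,1].
\]
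Let $\beta_k$ be the minimum of $\rho(-y)$ over $y\in\co\{x_{n_1},\ldots,x_{n_k}\}$. Moving the weight of $x_{n_{k+1}}$ in a convex combination to $x_{n_k}$, we obtain $\beta_{k+1}\ge\beta_k-2^{-k-1}\alpha$. Hence $\beta_k\ge\alpha/4$ for all $k$. Since $(x_{n_k})$ is weakly null, this contradicts Mazur's theorem. $\h$

\medskip
The set $S$ just found need not satisfy $r(S)\le R$, so we cannot simply use it as a target. Instead we build a target that forces finitely many points onto the boundary of every enclosing ball of radius $R$ centered in $\O$. At the same time, the target will force one of these points into the interior of the ball.

\begin{Proposition}\label{construction}
Let $S\supset\theta RF$ be an $R$-admissible set such that $S\not\subset x+RF$ for every $x\in\O$.\\[1ex]
{\bf (i)} If $\O$ is separable, then some nonempty countable compact set with finitely many accumulation points has no center in $\O$. If in addition $F$ has the Kadec--Klee property, this set can be chosen with at most one accumulation point.\\[1ex]
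{\bf (ii)} If $\rho$ is uniformly G\^ateaux differentiable, then some nonempty closed bounded convex set has no center in $\O$.
\end{Proposition}
{\bf Proof: } Dividing $\O$ and $S$ by $R$, we assume $R=1$ and write ``admissible'' for ``$1$-admissible''. Steps 1--3 are common to both cases.

\medskip
\emph{Step 1: Choice of boundary points.} Let $P\supset S$ be a maximal admissible set. It is closed, bounded and convex, and $0\in\inte P$. Let $\mu$ be its Minkowski function. Call $a\in\bd P$ \emph{smooth} if $\mu$ is Fr\'echet differentiable at $a$. In that case $\mu'(a)\ne0$. Smooth points are dense in $\bd P$ by (R2) and homogeneity.

For nonempty finite $A\subset P$ and $\ve\in(0,1]$, put
\[
\O(A,\ve)=\{x\in\O:C_F(x;A)\le1+\ve\}.
\]
These sets are nonempty, bounded and directed downward. The intersection $Z$ of their weak closures is therefore nonempty and weakly compact.

Let $z\in Z$. Weak lower semicontinuity of $\rho$ gives $P\subset z+F$, so $z\notin\O$. Also $P\ne z+F$. Otherwise there would be points $x_k\in\O(\{z+y_+,z+y_-\},1/k)$, and (\ref{pin1}) would give $x_k\to z$ and $z\in\O$.

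Take $y\in(z+F)\setminus P$. Since $0\in\inte(z+F)$ and $\mu(y)>1$, the point $y/\mu(y)$ belongs to $\bd P\cap\inte(z+F)$. This set therefore contains a smooth point $a$. Put $f=\mu'(a)$. As $a-z\in\inte F$, there is $b\in\inte F$ with $f(a-z-b)<0$. This inequality persists on a weak neighborhood of $z$. By weak compactness, there are smooth points $a_1,\ldots,a_m$, points $b_1,\ldots,b_m\in\inte F$ and $\gamma>0$ such that, with $f_i=\mu'(a_i)$,
\begin{equation}\label{gap}
\min_{1\le i\le m}f_i(a_i-z-b_i)<-2\gamma\quad\mbox{for all }z\in Z.
\end{equation}

If $F$ has the Kadec--Klee property, we can take $m=1$. To see this, fix any smooth point $a$ and let $z\in Z$. Apply (R1) in $X\times\R$ to the pairs $(x,\max\{1,\rho(a-x)\})$ with $x\in\O(\{a\},1)$. We obtain $x_k\in\O$ converging weakly to $z$ with $\lambda_k:=\max\{1,\rho(a-x_k)\}\to1$. The points $(a-x_k)/\lambda_k\in F$ converge weakly to $a-z$, but not in norm, because $z\notin\O$. Hence $a-z\in\inte F$. The functional $\mu'(a)$ thus attains its maximum over $a-Z$ at an interior point of $F$, and it takes a larger value at some $b\in\inte F$. This gives (\ref{gap}) with $m=1$.

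The inequality in (\ref{gap}) defines a weakly open set containing $Z$. By compactness, this set contains some $\O(A_*,\ve)$. Enlarging the finite set $A_*\subset P$, we assume that it contains $\theta y_+$, $\theta y_-$ and $a_1,\ldots,a_m$. Define the bounded, possibly empty, sets
\[
D_i=\{a_i-x-b_i:\ x\in\O,\ A_*\subset x+F,\ f_i(a_i-x-b_i)<-2\gamma\}.
\]
Then
\begin{equation}\label{someD}
x\in\O,\ A_*\subset x+F\quad\Longrightarrow\quad a_i-x-b_i\in D_i\ \mbox{ for some }i.
\end{equation}
Choose $\kappa>0$ such that $2\kappa\|f_i\|\le\gamma$ and $b_i+\kappa\B\subset\inte F$ for all $i$. We have $f_i\le-\gamma$ on the bounded set $D_i+2\kappa\B$. By Fr\'echet differentiability, $\mu(a_i+tv)\le1-\gamma t+o(t)$ as $t\downarrow0$, uniformly for $v$ in this set. Hence there is $t_0\in(0,1]$ with
\begin{equation}\label{start}
a_i+t_0(D_i+2\kappa\B)\subset P\quad\mbox{for all }i.
\end{equation}

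\emph{Step 2: Construction of a compact set.} For $j\ge0$ put
\[
t_j=2^{-j}t_0,\qquad\delta_j=2^{-j-1}\kappa t_j,\qquad V_i^j=D_i+(1+2^{-j})\kappa\B,
\]
and let $u_i=a_i/\|a_i\|$. In case (i) each $D_i$ is separable, and we fix finite sets $E_i^0\subset E_i^1\subset\cdots\subset D_i$ whose union is dense in $D_i$. In case (ii) we put $E_i^j=\emptyset$.

We construct finite sets $A_*\subset A_0\subset A_1\subset\cdots$ and points $q_i^j\in A_j$, starting from $q_i^0=a_i$. Writing $p_i^j=q_i^j+\delta_ju_i$, we require the following for all $i$ and $j$:
\begin{itemize}
\item[(a)] the set $W_j:=A_j\cup\bigcup_{i=1}^m(q_i^j+t_jV_i^j)$ is admissible;
\item[(b)] $r(A_j\cup\{p_i^j\})>1$;
\item[(c)] $\|q_i^{j+1}-q_i^j\|\le\delta_j$ and $\;q_i^j+t_jE_i^j\subset A_{j+1}\subset W_j\cup\{q_1^{j+1},\ldots,q_m^{j+1}\}$.
\end{itemize}
The points $p_i^0$ lie outside $P$. By the maximality of $P$, there is a finite set $A_0$ with $A_*\subset A_0\subset P$ that satisfies (b). By (\ref{start}) we have $W_0\subset P$, so (a) holds too.

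Suppose that (a) and (b) hold at stage $j$, and put $T_0=W_j$. For $i=1,\ldots,m$ in turn, let $s_i$ be the largest $s\ge0$ for which $T_{i-1}\cup\{q_i^j+su_i\}$ is admissible, and put
\[
q_i^{j+1}=q_i^j+s_iu_i,\qquad T_i=T_{i-1}\cup\{q_i^{j+1}\}.
\]
The set of such $s$ contains $0$ and is closed by Lemma \ref{admissible}(ii). It contains no $s\ge\delta_j$, since otherwise Lemma \ref{admissible}(i) would make $A_j\cup\{p_i^j\}$ admissible. Thus $s_i$ exists and $s_i<\delta_j$.

The set $T_m$ is admissible. By the maximality of $s_i$, the set $T_m\cup\{p_i^{j+1}\}$ is not. We can therefore choose a finite set $A_{j+1}\subset T_m$ that satisfies (b) at stage $j+1$ and contains $A_j$, all the points $q_i^{j+1}$ and all the sets $q_i^j+t_jE_i^j$. Then (c) holds.

To check (a), let $v\in V_i^{j+1}$. Since $s_i/t_j\le2^{-j-1}\kappa$, we have
\[
q_i^{j+1}+t_jv=q_i^j+t_j\Big(v+\frac{s_i}{t_j}u_i\Big)\in q_i^j+t_jV_i^j\subset T_m.
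\]
The point $q_i^{j+1}+t_{j+1}v$ is the midpoint of this point and $q_i^{j+1}$. Hence $W_{j+1}\subset\co T_m$, and the induction is complete.

By (c), each sequence $(q_i^j)_j$ converges to a point $q_i$, and
\begin{equation}\label{close}
\|q_i-q_i^j\|\le2\delta_j,\qquad\|q_i-p_i^j\|\le3\delta_j,\qquad\|q_i-a_i\|\le\kappa.
\end{equation}
Define
\[
Q=\{q_1,\ldots,q_m\}\cup\bigcup_{j\ge0}A_j.
\]
By (c) and (\ref{close}), there is a constant $M$ such that each point of $A_{j+1}\setminus A_j$ is within $Mt_j$ of some $q_i$. Consequently $Q$ is countable and compact, and its accumulation points are among $q_1,\ldots,q_m$. Also $A_j\to Q$ in the Hausdorff distance, so $r(Q)\le1$ by (a).

\medskip
\emph{Step 3: Directions that leave an enclosing ball.} Suppose that $x\in\O$ and $Q\subset x+F$. We claim that there are an index $i$ and an open set $U$ meeting $D_i$ such that
\begin{equation}\label{leave}
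q_i+tv\notin x+F\quad\mbox{for all }v\in U\mbox{ and }t>0.
\end{equation}
By (\ref{someD}), choose $i$ with $d:=a_i-x-b_i\in D_i$. Let $U=\{v:q_i-v\in\inte(x+F)\}$. Then $d\in U$, because
\[
q_i-d-x=b_i+(q_i-a_i)\in b_i+\kappa\B\subset\inte F.
\]
By (b), none of the points $p_i^j$ belongs to $x+F$. They converge to $q_i$, so $q_i\notin\inte(x+F)$. If (\ref{leave}) failed, then
\[
q_i=\frac1{1+t}(q_i+tv)+\frac t{1+t}(q_i-v)
\]
would be an interior point of $x+F$. This proves the claim.

\medskip
\emph{Step 4: Proof of} (i). Suppose that $Q$ has a center $x$ in $\O$. Then $Q\subset x+F$ because $r(Q)\le1$. Take $i$ and $U$ from Step 3. By density, some $d\in U$ belongs to $E_i^j$ for all large $j$. Put $v_j=d+(q_i^j-q_i)/t_j$. Since $\delta_j/t_j\to0$, we have $v_j\to d$ by (\ref{close}). For large $j$ we therefore have $v_j\in U$ and
\[
q_i+t_jv_j=q_i^j+t_jd\in Q\subset x+F,
\]
contrary to (\ref{leave}). Thus $Q$ has no center in $\O$. The last assertion of (i) corresponds to the case $m=1$.

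\medskip
\emph{Step 5: Proof of} (ii). We consider only $j$ so large that $3\ell\delta_j\le1/4$ and $1+\delta_j\le1/\theta$. By (b), choose $\ve_j\in(0,\delta_j]$ with $1+\ve_j<r(A_j\cup\{p_i^j\})$ for all $i$.

Let $\nu=(j,G_1,\ldots,G_m)$, where each $G_i$ is a finite subset of $D_i+\kappa\B$. Direct these indices by increasing $j$ and by inclusion. By (a), there is $x_\nu\in\O$ with
\begin{equation}\label{xnu}
A_j\cup\bigcup_{i=1}^m(q_i^j+t_jG_i)\subset x_\nu+(1+\ve_j)F.
\end{equation}
By (\ref{pin2}) we have $\rho(-x_\nu)\le1/2$. The choice of $\ve_j$ forces $\rho(p_i^j-x_\nu)>1+\ve_j$, and hence
\[
\rho(q_i-x_\nu)\ge1+\ve_j-3\ell\delta_j\ge3/4.
\]
The functional $g_{i,\nu}=\rho'(q_i-x_\nu)$ has norm at most $\ell$ and satisfies
\[
g_{i,\nu}(y-q_i)\le\rho(y-x_\nu)-\rho(q_i-x_\nu)\quad\mbox{for all }y\in X.
\]
Taking first $y=0$ and then $y=q_i^j+t_jv$, and using (\ref{close}) and (\ref{xnu}), we obtain
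\[
g_{i,\nu}(q_i)\ge1/4,\qquad g_{i,\nu}(v)\le5\ell\delta_j/t_j\quad\mbox{for }v\in G_i.
\]
The net $(g_{1,\nu},\ldots,g_{m,\nu},t_j)$ is bounded in the reflexive space $(X^*)^m\times\R$, so it has a weak cluster point $(g_1,\ldots,g_m,0)$. The last estimates show that $g_i\ne0$ and that $g_i\le0$ on $D_i+\kappa\B$. Thus
\begin{equation}\label{negative}
g_i(d)\le-\kappa\|g_i\|<0\quad\mbox{for all }d\in D_i.
\end{equation}
By (R1), this cluster point is the weak limit of a sequence of terms of the net, with indices $\nu_k$. The last coordinate shows that the corresponding values of $j$ tend to infinity. Writing $x_k=x_{\nu_k}$, we conclude that
\[
\limsup_{k\to\infty}C_F(x_k;Q)\le1\quad\mbox{and}\quad\rho'(q_i-x_k)\to g_i\ \mbox{ weakly for each }i.
\]
The set
\[
\widehat Q=\bigcap_{k\ge1}\Big(x_k+\big(C_F(x_k;Q)+1/k\big)F\Big)
\]
is closed, bounded and convex. It contains $Q$, and $r(\widehat Q)\le1$.

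Fix any $i$ and $d\in D_i$. By (\ref{ug}) and (\ref{negative}), there are $k_0$ and $\bar t>0$ such that
\[
\rho(q_i+td-x_k)\le\rho(q_i-x_k)\le C_F(x_k;Q)\quad\mbox{for }k\ge k_0,\ 0<t\le\bar t.
\]
For $k<k_0$ we have $\rho(q_i+td-x_k)\le C_F(x_k;Q)+1/k$ as soon as $\ell t\|d\|\le1/k_0$. Hence $q_i+td\in\widehat Q$ for some $t>0$. Since $i$ and $d$ were arbitrary, Step 3 shows that no $x\in\O$ satisfies $\widehat Q\subset x+F$. Therefore $\widehat Q$ has no center in $\O$. $\h$

\begin{Theorem}\label{main}
Let $X$ be reflexive, let $F$ be closed, bounded and convex with $0\in\inte F$, and let $\O$ be nonempty and closed. Consider the following statements:\\[1ex]
{\bf (i)} $\O$ is weakly sequentially closed.\\[1ex]
{\bf (ii)} Every nonempty closed bounded set has a center in $\O$.\\[1ex]
{\bf (iii)} Every nonempty countable compact set with finitely many accumulation points has a center in $\O$.\\[1ex]
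{\bf (iv)} Every set consisting of a norm convergent sequence and its limit has a center in $\O$.\\[1ex]
If $\O$ is separable, then {\rm(i)}, {\rm(ii)} and {\rm(iii)} are equivalent. If $\O$ is separable and $F$ has the Kadec--Klee property, then all four statements are equivalent. If $\rho$ is uniformly G\^ateaux differentiable, then {\rm(i)} and {\rm(ii)} are equivalent, whether or not $\O$ is separable.
\end{Theorem}
{\bf Proof: } The implication (i)$\Rightarrow$(ii) is the argument of \cite[Theorem 2.4]{mnv}. A minimizing sequence for (\ref{radius}) is bounded, so a subsequence converges weakly. Its limit lies in $\O$ and is a center by weak lower semicontinuity. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are trivial.

Suppose that (i) fails. After a translation, $0\notin\O$ and $\O$ contains a weakly null sequence. Proposition \ref{uncovered} supplies a set $S$ to which Proposition \ref{construction} applies. Under the three respective assumptions, we obtain a target that violates (iii), (iv) and (ii). $\h$

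\medskip
In the next three examples, $F$ is the unit ball of a Hilbert space and $(e_k)$ is the standard basis of $\ell_2$. The first is the classical example showing that (i) is strictly weaker than the assumption of \cite{mnv}. For bounded sets the two conditions agree by (R1).

\begin{Example}{\rm Let $\O=\{\sqrt k\,e_k:k\ge1\}\subset\ell_2$. Its bounded subsets are finite, so it is weakly sequentially closed. For any $y_1,\ldots,y_p\in\ell_2$, the divergence of $\sum1/k$ gives $\liminf_kk\sum_{i=1}^p\la y_i,e_k\ra^2=0$. Hence $0$ lies in the weak closure of $\O$, and $\O$ is not weakly closed.}
\end{Example}

\begin{Example}\label{sphere}{\rm Let $\O$ be the unit sphere of an infinite dimensional Hilbert space $X$. It is not weakly sequentially closed. Let $Q$ be a nonempty bounded subset of a proper closed subspace $E$, and let $\pi$ be the orthogonal projection onto $E$. For $x\in\O$,
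\[
C_F(x;Q)^2=1+\sup_{q\in Q}\big(\|q\|^2-2\la\pi x,q\ra\big).
\]
The right side is a continuous convex function of $\pi x$, and $\pi(\O)$ is the closed unit ball of $E$. Thus $Q$ has a center in $\O$.

When $X=\ell_2$, this shows that convergent sequences cannot be replaced by finite sets in (iv), or even by bounded finite dimensional sets. When $X$ is nonseparable, every nonempty compact set has a center in $\O$. Separability therefore cannot be omitted from (iii)$\Rightarrow$(i).}
\end{Example}

Among finite targets, each additional point imposes a strictly stronger condition on $\O$.

\begin{Example}{\rm Fix $n\ge1$. Let $\Sigma$ be the unit sphere of the span of $e_1,\ldots,e_n$ in $\ell_2$, and let
\[
\O=\Sigma\cup\{w_k:k>n\},\qquad w_k=(1+1/k)e_k.
\]
For nonempty finite $Q$ we have $C_F(w_k;Q)^2\to L:=1+\max_{q\in Q}\|q\|^2$.

Suppose that $Q$ has at most $n$ points. Take $y\in\Sigma$ orthogonal to all but one of them, and choose its sign so that $\la y,q\ra\ge0$ for all $q\in Q$. Then $C_F(y;Q)^2\le L$. If $r(Q)^2=L$, then $y$ is a center. Otherwise only the compact set $\Sigma$ and finitely many $w_k$ matter in (\ref{radius}), and a center again exists.

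Now let $Q$ consist of the $n+1$ vertices of a regular simplex inscribed in $\Sigma$. Each $y\in\Sigma$ has a negative inner product with some vertex, so $C_F(y;Q)^2>2$. The numbers $C_F(w_k;Q)^2=1+(1+1/k)^2$ decrease strictly to $2$. Hence $Q$ has no center in $\O$.}
\end{Example}

As recalled in Section 1, reflexivity is needed for (i)$\Rightarrow$(ii). It cannot be omitted from (iii)$\Rightarrow$(i) either.

\begin{Example}\label{nonreflexive}{\rm Let $X=c$ be the space of convergent sequences with the supremum norm, and let $F$ be its unit ball. With $e_k$ denoting the unit coordinate vectors, put
\[
\O=H\cup\{e_k:k\ge1\},\qquad H=\{x\in c:\lim_kx(k)\ge1\}.
\]
This set is closed and separable, and $e_k$ converges weakly to $0\notin\O$.

Let $Q$ be nonempty and compact, and put $m_k=\min_{q\in Q}q(k)$ and $M_k=\max_{q\in Q}q(k)$. The sequences in $Q$ converge uniformly, so $(m_k)$ has a limit $m_\infty$. Let
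\[
R=\max\Big\{\sup_k\frac{M_k-m_k}2,\ 1-m_\infty\Big\}.
\]
Every $x\in H$ satisfies $C_F(x;Q)\ge R$, with equality at the point $(m_k+R)_k\in H$. Moreover, $C_F(e_k;Q)$ is at least $\sup_j(M_j-m_j)/2$ and at least $1-m_k$. Hence $\liminf_kC_F(e_k;Q)\ge R$. Thus either $r(Q)=R$ and the infimum is attained in $H$, or $r(Q)<R$ and it is attained at some $e_k$. In both cases $Q$ has a center in $\O$.}
\end{Example}

\section{The Smallest Intersecting Ball Problem}

In this section we work under the following assumptions:

\emph{$X$ is a Banach space; $F$ is closed, bounded and convex with $0\in\inte F$; and $\Theta\subset X$ is nonempty and closed.}

\medskip
The set $\Theta$ will serve either as the constraint or as a target. We first derive from Theorem \ref{main} a statement in which no balls appear and $X$ need not be reflexive.

\begin{Proposition}\label{touch}
If $\Theta$ is not weakly sequentially closed, then there is a nonempty weakly compact convex set $K\subset X$ such that
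\[
K\cap\Theta=\emptyset\quad\mbox{and}\quad\inf\{\|y-w\|:y\in K,\ w\in\Theta\}=0.
\]
\end{Proposition}
{\bf Proof: } Let $w_k\in\Theta$ converge weakly to $z\notin\Theta$. By the theorem of Davis, Figiel, Johnson and Pe\l czy\'nski \cite{dfjp}, each weakly compact subset of $X$ lies in the image of the unit ball of some reflexive space $Y$ under a bounded linear injection $J\colon Y\to X$. Apply this to $\{z,w_1,w_2,\ldots\}$. Passing to the closed span of the preimages of these points, we assume that $Y$ is separable. By Kadec's renorming theorem (see \cite{fhhmz}), we can give $Y$ an equivalent locally uniformly convex norm. For this norm, weak convergence together with convergence of norms implies norm convergence.

The restriction of $J$ to any closed ball of $Y$ is a homeomorphism onto its image for the weak topologies. Hence $J^{-1}w_k\to J^{-1}z$ weakly, and the closed set $\O=J^{-1}(\Theta)$ is not weakly sequentially closed. Theorem \ref{main}, applied to $Y$ and its unit ball, gives a nonempty compact set $Q\subset Y$ such that
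\[
\phi(x)=\max_{q\in Q}\|q-x\|_Y
\]
does not attain its infimum $R$ over $\O$.

Take $x_k\in\O$ with $\phi(x_k)\to R$, converging weakly to some $x\in Y$. We claim that $\phi(x)<R$. Otherwise some $q\in Q$ satisfies
\[
\|q-x\|_Y\ge R\ge\limsup_k\|q-x_k\|_Y.
\]
Weak lower semicontinuity then gives $\|q-x_k\|_Y\to\|q-x\|_Y$, so $x_k\to x$ in norm. It follows that $x\in\O$ and $\phi(x)=R$, a contradiction.

The set $L=\{\phi\le R\}$ is nonempty, convex, weakly compact and disjoint from $\O$. For each $s\in(0,1)$, convexity of $\phi$ shows that $(1-s)x_k+sx\in L$ for large $k$. Since $(x_k)$ is bounded and $s$ is arbitrary, $L$ is at distance zero from $\O$. The set $K=J(L)$ has the required properties. $\h$

\begin{Corollary}
The closed set $\Theta$ is weakly sequentially closed if and only if $\Theta+K$ is norm closed for every weakly compact convex set $K\subset X$.
\end{Corollary}
{\bf Proof: } Let $\Theta$ be weakly sequentially closed, and suppose that $w_k+y_k\to x$ with $w_k\in\Theta$ and $y_k\in K$. A subsequence of $(y_k)$ converges weakly to some $y\in K$, and then $x-y\in\Theta$. Conversely, if $\Theta$ is not weakly sequentially closed, take $K$ from Proposition \ref{touch}. The origin belongs to the closure of $\Theta+(-K)$ but not to the set itself. $\h$

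\begin{Theorem}\label{sib}
Let $X$ be reflexive. For every $F$ and $\Theta$ as above, the following are equivalent:\\[1ex]
{\bf (i)} $\Theta$ is weakly sequentially closed.\\[1ex]
{\bf (ii)} The smallest intersecting ball problem is solvable whenever $\Theta$ is one of the sets $\O,\O_1,\ldots,\O_n$, the others are weakly sequentially closed, and at least one of the $n+1$ sets is bounded.\\[1ex]
{\bf (iii)} The problem with constraint $\Theta$ and the single target $K$ is solvable for every nonempty closed bounded convex set $K$.\\[1ex]
{\bf (iv)} The unconstrained problem with the two targets $\Theta$ and $K$ is solvable for every nonempty closed bounded convex set $K$.
\end{Theorem}
{\bf Proof: } For (i)$\Rightarrow$(ii) we follow \cite[Theorem 3.1]{mnv}. Choose $x_k\in\O$ and $y_{k,i}\in\O_i$ such that $\max_i\rho(y_{k,i}-x_k)$ tends to the infimum $R$ of the feasible radii. One of these $n+1$ sequences is bounded, so all of them are. Along a subsequence they converge weakly to points $x\in\O$ and $y_i\in\O_i$. Then $\rho(y_i-x)\le R$ for all $i$, so $x+RF$ is a solution.

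Closed convex sets are weakly closed, so (ii) implies (iii) and (iv).

If (i) fails, take $K$ from Proposition \ref{touch}. In both (iii) and (iv), the infimum of the feasible radii is zero. A feasible ball of radius zero would be a point of $K\cap\Theta$, which is empty. Hence (iii) and (iv) both fail. $\h$

\medskip
Unlike in the enclosing problem, compact targets are not enough here, even in $\ell_2$.

\begin{Example}{\rm Let $X=\ell_2$, let $F$ be its unit ball, and let the constraint $\O$ be its unit sphere. For nonempty compact targets $\O_1,\ldots,\O_n$, the infimum of the feasible radii equals
\[
\inf\{r(\{y_1,\ldots,y_n\}):y_i\in\O_i\}.
\]
It is attained at some $(y_1,\ldots,y_n)$ by continuity and compactness. By Example \ref{sphere}, the set $\{y_1,\ldots,y_n\}$ has a center in $\O$. The intersecting problem is therefore solvable for every finite family of compact targets, although $\O$ is not weakly sequentially closed.}
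\end{Example}

\section{Conclusions}

In the existence theorems of \cite{mnv} for reflexive spaces, weak closedness can be relaxed to weak sequential closedness. For the intersecting problem, no further relaxation is possible for any individual set or any $F$. For the enclosing problem, the same is true whenever the constraint set is separable or the Minkowski function is uniformly G\^ateaux differentiable. This covers every $F$ in every separable reflexive space, as well as the usual norms of all Hilbert spaces and all $L_p$ spaces with $1<p<\infty$.

One case is not settled here. We do not know whether (ii) implies (i) in Theorem \ref{main} when $\O$ is nonseparable and $\rho$ is not uniformly G\^ateaux differentiable. Example \ref{sphere} shows that a proof covering all reflexive spaces would have to use nonseparable targets.

\small
\begin{thebibliography}{99}

\bibitem{ams} Amir, D., Mach, J., Saatkamp, K.: Existence of Chebyshev centers, best $n$-nets and best compact approximants, Trans. Amer. Math. Soc. 271 (1982), 513--524.

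\bibitem{bs} Bardamov, I., Skvortsov, Y.: Nonconvex Chebyshev sets in real Hilbert spaces, arXiv:2612.13653 (2026).

\bibitem{cl} Corson, H.H., Lindenstrauss, J.: On weakly compact subsets of Banach spaces, Proc. Amer. Math. Soc. 17 (1966), 407--412.

\bibitem{dfjp} Davis, W.J., Figiel, T., Johnson, W.B., Pe\l czy\'nski, A.: Factoring weakly compact operators, J. Funct. Anal. 17 (1974), 311--327.

\bibitem{fhhmz} Fabian, M., Habala, P., H\'ajek, P., Montesinos, V., Zizler, V.: Banach Space Theory: The Basis for Linear and Nonlinear Analysis, Springer, New York (2011).

\bibitem{gk} Godefroy, G., Kalton, N.J.: The ball topology and its applications, Contemp. Math. 85 (1989), 195--237.

\bibitem{james} James, R.C.: Weakly compact sets, Trans. Amer. Math. Soc. 113 (1964), 129--140.

\bibitem{kon} Konyagin, S.V.: A remark on renormings of nonreflexive spaces and the existence of a Chebyshev center, Moscow Univ. Math. Bull. 43 (1988), no. 2, 55--56.

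\bibitem{km} Krivine, J.-L., Maurey, B.: Espaces de Banach stables, Israel J. Math. 39 (1981), 273--295.

\bibitem{mnv} Mordukhovich, B.S., Nam, N.M., Villalobos, C.: The smallest enclosing ball problem and the smallest intersecting ball problem: existence and uniqueness of solutions, arXiv:1111.1280 (2011).

\bibitem{nh} Nam, N.M., Hoang, N.: A generalized Sylvester problem and a generalized Fermat--Torricelli problem, arXiv:1203.3200 (2012).

\bibitem{phelps} Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edition, Lecture Notes in Math. 1364, Springer, Berlin (1993).

\bibitem{rao} Rao, T.S.S.R.K.: Simultaneously proximinal subspaces, J. Appl. Anal. (2016), doi:10.1515/jaa-2016-0012.

\bibitem{syl} Sylvester, J.J.: A question in the geometry of situation, Quart. J. Pure Appl. Math. 1 (1857), 79.

\bibitem{thomas} Thomas, T.: Restricted Chebyshev centers in $L_1$-predual spaces, arXiv:2202.04292 (2022).

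\bibitem{ves} Vesel\'y, L.: For a dense set of equivalent norms, a non-reflexive Banach space contains a triangle with no Chebyshev center, Comment. Math. Univ. Carolin. 42 (2001), 153--158.

\end{thebibliography}
\end{document}
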